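\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\sphere}{\mathbb S}
\newcommand{\eps}{\varepsilon}\newcommand{\Id}{\mathrm{Id}}

\title{\textbf{The Block-Mass Clock in Spherical Attention:}\\
A Short Proof from One Scalar Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the block-mass clock theorem of Alpay and Alpay for
nonreciprocal spherical attention. The theorem concerns two narrow blocks of
particles at an acute angle $\phi$, with zero skew pairing between their centers
and a subexponential ratio of total masses. At inverse temperature $\beta$, they
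reach a fixed smaller angle at time $e^{\beta(1-\cos\phi)+o(\beta)}$, whatever
the particle count and the individual masses. The original upper bound first
contracts each block to exponentially small diameter and then shows that it stays
contracted. We remove both stages. Our upper and lower bounds follow from the
derivative of the smallest particle height in a fixed direction. An appendix,
not needed for this proof, extends the clock to all angles below $\pi$, and to
nonzero skew pairing and exponential mass imbalance when these two biases do not
oppose each other.
\end{abstract}

\section{Introduction}
Self-attention moves each particle on a sphere toward a softmax average of all
the particles. Separated clusters give each other exponentially small weight, so
they take an exponentially long time to approach. The main dynamical result of
Alpay and Alpay~\cite[Theorem~L.1, ``Block-mass clock'']{AA} identifies the
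exponent for two clusters, with a hypothesis on their total masses only.

The difficult half of that theorem is the upper bound. In~\cite{AA} it is obtained
by following the smallest scalar product between two particles. To make a whole
block contribute to the derivative of this quantity, the authors show that the
block behaves like a single point. This takes a projective contraction inside
shrinking caps, followed by a softmax covariance estimate and a second bootstrap
that keep the block narrow for exponentially long times.

We follow instead the smallest height $h=\min_i v^\top u_i$, where $v$ is one of
the initial centers. Until the blocks come within angle $\theta_*$, each particle
of the opposite block raises the lowest particle at a rate of at least
$h(1-\cos\theta_*)$ per unit of attention, however that block is spread out.
It remains to bound the attention scores. For this we apply the monotonicity of
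the smallest height to each argument of a bilinear form whose skew part has been
magnified. Sections~\ref{sec:model} and~\ref{sec:clock} contain the entire proof
and use no external result beyond elementary calculus.

\section{Related Work}
\textbf{Hemisphere invariance.}
The smallest height is a standard Lyapunov function. Its monotonicity underlies
the cone-collapse lemma of Geshkovski, Letrouit, Polyanskiy and
Rigollet~\cite[Lemma~6.4]{Perspective}. Invariant hemispheres and convex hulls
appear earlier in the study of consensus on spheres~\cite{Markdahl,Lifting}.
Identity~\eqref{eq:height} and Lemma~\ref{lem:invariance}(a) belong to this
literature; we rederive them for completeness.

\textbf{Metastable time scales.}
Geshkovski, Koubbi, Polyanskiy and Rigollet~\cite[Section~2, Step~1]{GKPR} bound
the escape time from separated caps by differentiating the smallest height in
each cap. Our lower bound is their argument, with the softmax denominator summed
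over a block as in~\cite{AA}, and we claim no novelty for it. The slow pairing
of point clusters under symmetric scores is treated in~\cite{GKPR,BPA}.

\textbf{Sharp nonreciprocal clocks.}
The proof in~\cite{AA} is the only earlier proof of the block-mass theorem that we
know. That paper also has a shorter argument combining uniform score bounds with
a consensus estimate~\cite[Theorems~K.2 and~M.1]{AA}, which is the closest
predecessor of ours. It loses the ratio of the total mass to the smallest
individual mass, and so does not reach exponentially many particles. Our
contribution is an upper bound that avoids this loss without any estimate inside
the blocks, together with a derivation of the score bounds that needs no
projective coordinates.

\section{Spherical Interaction Model and the Height Identity}\label{sec:model}
Take finitely many particles $u_i\in\sphere^{d-1}$ with masses $m_i>0$, a
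skew-symmetric matrix $A$, and $\eps\in\R$. Put $M=\Id+\eps A$ and
\[
 c_{ij}=u_i^\top u_j,\qquad H_{ij}=u_i^\top Au_j,\qquad
 s_{ij}=u_i^\top Mu_j=c_{ij}+\eps H_{ij}.
\]
The normalized attention flow is
\begin{equation}\label{eq:model}
 \dot u_i=\sum_jp_{ij}(u_j-c_{ij}u_i),\qquad
 p_{ij}=\frac{m_je^{\beta s_{ij}}}{\sum_km_ke^{\beta s_{ik}}}.
\end{equation}
This is a smooth vector field on a compact product of spheres, so its solutions
are global.

For a fixed vector $e\in\R^d$ and a nonempty index set $S$, let
$h(t)=\min_{i\in S}e^\top u_i(t)$. This function is Lipschitz. If it is
differentiable at $t>0$ and $i\in S$ attains the minimum there, then the
nonnegative function $e^\top u_i-h$ vanishes at $t$ and has zero derivative.
Hence, for almost every $t$ and any minimizing index $i$,
\begin{equation}\label{eq:height}
 \boxed{\;\dot h=\sum_jp_{ij}\bigl[(e^\top u_j-h)+h(1-c_{ij})\bigr].\;}
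\end{equation}
The sum runs over all particles. When $h\ge0$ and $j\in S$, both terms in the
bracket are nonnegative.

\begin{lemma}[Positive lower bounds persist]\label{lem:invariance}
Fix $q>0$, a vector $e\in\R^d$ and a matrix $Q\in\R^{d\times d}$.
\begin{itemize}
\item[\rm(a)] If $e^\top u_i\ge q$ for all $i$ at time zero, the same holds at
every $t\ge0$.
\item[\rm(b)] If $u_i^\top Qu_j\ge q$ for all $i,j$ at time zero, the same holds
at every $t\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $S$ contain every index. By~\eqref{eq:height}, $h$ is nondecreasing as long as
it is positive, which gives~(a). Applying (a) with $e=Qu_j(0)$ gives
$u_i(t)^\top Qu_j(0)\ge q$ for all $i,j,t$. Now fix $i$ and $t$, and apply (a)
with the constant vector $e=Q^\top u_i(t)$. This gives
$u_i(t)^\top Qu_j(t)\ge q$ for all $j$.
\end{proof}

\section{The Metastable Time Scale for Two Blocks}\label{sec:clock}
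For each $\beta$, partition the particles into nonempty blocks $I,J$ with total
masses $M_I,M_J$ and unit centers $v,w$. The particle count, dimension, masses,
centers, initial positions and matrix $A$ may all depend on $\beta$. The number
$\eps$ is fixed and $\|A\|_{\rm op}$ is bounded, so
$K=\sup_\beta\|M\|_{\rm op}$ is finite. We assume that, as $\beta\to\infty$,
\begin{equation}\label{eq:blocks}
 r_\beta:=\max\Bigl\{\max_{i\in I}\|u_i(0)-v\|,\
                    \max_{j\in J}\|u_j(0)-w\|\Bigr\}\to0,
 \qquad\angle(v,w)\to\phi.
\end{equation}
For a fixed threshold $\theta_*$, write
\begin{gather*}
 T_\beta=\inf\{t\ge0:\angle(u_i(t),u_j(t))\le\theta_*
                  \text{ for some }i\in I,\ j\in J\},\\
 R_\beta=\max(M_I/M_J,\,M_J/M_I),\qquad G=1-\cos\phi.
\end{gather*}

\begin{theorem}[Block-mass clock of Alpay and Alpay]\label{thm:clock}
Assume~\eqref{eq:blocks} with $0<\theta_*<\phi<\pi/2$. If $v^\top Aw=0$ and
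$\log R_\beta=o(\beta)$, then
\[
 \boxed{\lim_{\beta\to\infty}\beta^{-1}\log T_\beta=1-\cos\phi.}
\]
\end{theorem}
\begin{proof}
Let $\ell_i$ be the sum of $p_{ij}$ over all $j$ in the block that does not
contain $i$. In each step we fix $\delta$ first and then take $\beta$ large.

\emph{Lower clock.}
Fix $0<\delta<(\phi-\theta_*)/2$. Let $\tau\in(0,\infty]$ be the first time that
some particle is at angle $\delta$ from its center, so that $T_\beta\ge\tau$.
Before $\tau$, each score is within $2K\delta$ of the score of the corresponding
centers, which is $1$ inside a block and $v^\top w$ across blocks. Keeping only
the block of $i$ in the softmax denominator gives
\[
 \ell_i\le\eta:=R_\beta\,e^{-\beta(1-v^\top w-4K\delta)}.
\]
Use~\eqref{eq:height} with $(S,e)=(I,v)$ or $(J,w)$. Before $\tau$ we have
$h>\cos\delta>0$, so the brackets with $j\in S$ are nonnegative. The others are
at least $-2$. Thus $h(t)\ge1-r_\beta-2\eta t$ for both blocks, and
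\[
 T_\beta\ge\tau\ge\frac{1-r_\beta-\cos\delta}{2\eta}.
\]
Therefore $\liminf\beta^{-1}\log T_\beta\ge G-4K\delta$.

\emph{Score bounds for all time.}
Fix $0<\delta<\cos\phi$ and put $Q=\Id+\eps A/\delta$, whose norm is bounded in
$\beta$. We have $v^\top Qv=w^\top Qw=1$ and $v^\top Qw=w^\top Qv=v^\top w$.
So, for all $i,j$,
\[
 u_i(0)^\top Qu_j(0)\ge v^\top w-2\|Q\|_{\rm op}r_\beta\ge\cos\phi-\delta>0.
\]
Lemma~\ref{lem:invariance}(b), read for both $(i,j)$ and $(j,i)$, gives
\[
 c_{ij}-|\eps H_{ij}|/\delta\ge\cos\phi-\delta>0\qquad(t\ge0).
\]
Since $\delta<1$, this implies $s_{ij}\ge\cos\phi-\delta$. Since $c_{ij}\le1$, it
also implies $|\eps H_{ij}|\le\delta$, and so $s_{ij}\le1+\delta$. Each block
carries at least the fraction $1/(1+R_\beta)$ of the total mass. Consequently,
for every $i$ and every $t\ge0$,
\[
 \ell_i\ge\kappa:=\frac{e^{-\beta(G+2\delta)}}{1+R_\beta}.
\]

\emph{Upper clock.}
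Use~\eqref{eq:height} with $S=I\cup J$ and $e=v$. We have
$h\ge\frac12\cos\phi$ initially, and hence at all times by
Lemma~\ref{lem:invariance}(a). Every term in~\eqref{eq:height} is nonnegative.
Before $T_\beta$, each $j$ in the block opposite to the minimizing index $i$
satisfies $c_{ij}\le\cos\theta_*$. Keeping these terms gives
\begin{equation}\label{eq:rise}
 \dot h\ge h\,(1-\cos\theta_*)\,\ell_i
       \ge\tfrac12\cos\phi\,(1-\cos\theta_*)\,\kappa
 \qquad\text{for almost every }t<T_\beta.
\end{equation}
As $0\le h\le1$, it follows that
\[
 T_\beta\le\frac{2(1+R_\beta)}{\cos\phi\,(1-\cos\theta_*)}\,e^{\beta(G+2\delta)}.
\]
Therefore $\limsup\beta^{-1}\log T_\beta\le G+2\delta$. Letting
$\delta\downarrow0$ in both bounds proves the theorem.
\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm:clock} is the full statement of~\cite[Theorem~L.1]{AA}. No
estimate above involves the particle count, the dimension or an individual mass.
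Since $R_\beta\le\sum_im_i/\min_im_i$, it also contains the fixed-size and
triangular-array clocks~\cite[Theorems~K.2 and~M.1]{AA}.
\end{remark}

\section{Discussion}
The saving comes from two places. Inequality~\eqref{eq:rise} needs the opposite
block to be far from the lowest particle, and the definition of $T_\beta$ supplies
exactly that. It replaces the entrance stage, the persistence stage and the
pairwise Gram comparison of~\cite{AA}. The single form $Q$ bounds the symmetric
and skew parts of the scores together. It replaces the projective-coordinate
lemma, the estimate normal to the plane of the centers and the separate
monotonicity of the Gram minimum. The softmax is never differentiated.

The longer proof does yield a by-product that ours does not: the blocks become
exponentially narrow before they meet. That fact is not part of the clock
theorem. Neither proof determines the prefactor of $T_\beta$, and we do not
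address the compression and retrieval results of~\cite{AA}.

\appendix
\section{Wide Angles, Directed Barriers and Unequal Blocks}\label{sec:extension}
Block contraction is also unnecessary beyond the hypotheses of
Theorem~\ref{thm:clock}. The exponent below is obtained in~\cite{AA} for two
particles with fixed masses (Proposition~C.1), and for exactly collapsed
zero-skew blocks with exponential mass ratio (Corollary~L.2). We prove it for
narrow blocks of arbitrary size by following the smallest polar angle in place of
the smallest height. Write $[x]_+=\max(x,0)$.

\begin{theorem}[Biased block clock]\label{thm:biased}
Assume~\eqref{eq:blocks} with $0<\theta_*<\phi<\pi$. Suppose that
\[
 \beta^{-1}\log(M_J/M_I)\to a,\qquad\eps\,v^\top Aw\to b,
\]
where $a,b\in\R$ and $ab\ge0$. Then
\[
 \boxed{\lim_{\beta\to\infty}\beta^{-1}\log T_\beta
        =\Gamma:=\bigl[\,1-\cos\phi-|a+b|\,\bigr]_+.}
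\]
\end{theorem}
\begin{proof}
Exchanging the blocks reverses both signs, so assume $a,b\ge0$. All $o(1)$ terms
below are uniform in time and in the particle indices.

\emph{Lower clock.}
Define $\delta$, $\tau$ and $\ell_i$ as in the lower bound of
Theorem~\ref{thm:clock}. The cross scores of the centers now tend to
$\cos\phi\pm b$. Before $\tau$ we therefore have
$\ell_i\le e^{-\beta(G-a-b-4K\delta-o(1))}$ for all $i$, and also $\ell_i\le1$.
The same use of~\eqref{eq:height}, with
$\eta=e^{-\beta(\Gamma-4K\delta-o(1))}$, gives
$\liminf\beta^{-1}\log T_\beta\ge\Gamma-4K\delta$.

\emph{Confinement near the arc.}
The vector $e_0=(v+w)/(1+v^\top w)$ has bounded norm, and
$e_0^\top v=e_0^\top w=1$. Let $f$ be a unit vector that is nonnegative on the
convex cone $\mathcal C$ generated by $v$ and $w$. For large $\beta$ and any
$\sigma>2r_\beta$,
\[
 (f+\sigma e_0)^\top u_i(0)\ge-r_\beta+\sigma/2>0.
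\]
Lemma~\ref{lem:invariance}(a) and the limit $\sigma\downarrow2r_\beta$ give
$f^\top u_i(t)\ge-2r_\beta\|e_0\|$. If $u_i(t)\notin\mathcal C$ and $z$ is its
nearest point in $\mathcal C$, then $f=(z-u_i(t))/\|z-u_i(t)\|$ is nonnegative on
$\mathcal C$ and orthogonal to $z$. This choice shows that
$\|z-u_i(t)\|\le2r_\beta\|e_0\|$. Every particle thus stays within $o(1)$ of the
shorter arc from $v$ to $w$.

Parametrize the great circle through that arc by
$\gamma(x)=v\cos x+n\sin x$, where $n\perp v$ is a unit vector and
$w=\gamma(\angle(v,w))$. The projection of $u_i$ onto its plane is
$\rho_i\gamma(x_i)$, with smooth functions $\rho_i=1-o(1)$ and
$x_i\in[-o(1),\phi+o(1)]$. Pairing~\eqref{eq:model} with $\gamma'(x_i)$ gives
\begin{equation}\label{eq:polar}
 \dot x_i=\sum_jp_{ij}\frac{\rho_j}{\rho_i}\sin(x_j-x_i).
\end{equation}
Since $\gamma(x)^\top A\gamma(x+y)=(v^\top An)\sin y$, we also have
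\[
 s_{ij}=F(x_j-x_i)+o(1),\qquad F(y)=\cos y+\lambda\sin y,
 \qquad\lambda=b/\sin\phi\ge0.
\]
The function $F$ increases on $[0,\arctan\lambda]$ and decreases on
$[\arctan\lambda,\pi]$. Its minimum on $[0,\phi]$ is therefore
$\min(F(0),F(\phi))=1-[G-b]_+$.

\emph{Upper clock.}
Fix $0<\delta<\theta_*$. Before $T_\beta$, all $i\in I$ and $j\in J$ satisfy
$|x_j-x_i|\ge\theta_*-o(1)>\delta$. By continuity the initial sign persists, so
$x_j-x_i>\delta$. At a time $t<T_\beta$, let $i$ minimize $x_i$ and put
$N=\{j:x_j-x_i\le\delta\}$. Then $i\in N\subseteq I$. The scores $s_{ij}$ are at
most $1+\lambda\delta+o(1)$ for $j\in N$, and at least $1-[G-b]_+-o(1)$ for
$j\in J$. Hence $P=\sum_{j\notin N}p_{ij}$ satisfies
\[
 \frac{1-P}{P}\le\frac{M_I}{M_J}\,e^{\beta([G-b]_++\lambda\delta+o(1))}
              \le e^{\beta(\Gamma+\lambda\delta+o(1))},
\]
because $[G-b]_+-a\le\Gamma$. It follows that
$P\ge e^{-\beta(\Gamma+\lambda\delta+o(1))}$. For this $i$ every term
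in~\eqref{eq:polar} is nonnegative, and those with $j\notin N$ give
\[
 \frac{\mathrm d}{\mathrm dt}\min_kx_k
 \ge\tfrac12\min(\sin\delta,\sin\phi)\,e^{-\beta(\Gamma+\lambda\delta+o(1))}
\]
for almost every $t<T_\beta$. The minimum stays in an interval of length less
than $\pi$, so $\limsup\beta^{-1}\log T_\beta\le\Gamma+\lambda\delta$. Now let
$\delta\downarrow0$ in both bounds.
\end{proof}

\begin{remark}[Opposing biases]
The condition $ab\ge0$ holds whenever either bias vanishes, but it cannot be
omitted. Take two particles with $\phi=\pi/2$, $\theta_*<\pi/6$,
$m_2/m_1=e^{-2\beta}$ and $\eps v^\top Aw=4$, so that $\Gamma=0$. Their angle
obeys $\dot y=-(p_{12}+p_{21})\sin y$, and both weights are at most
$e^{-\beta(1-\cos y-|4\sin y-2|)}$. The passage through $y=\pi/6$ forces
$\liminf\beta^{-1}\log T_\beta\ge1-\cos(\pi/6)>0$.
\end{remark}

\begingroup\small\raggedright
\endgroup
\end{document}
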